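# The memory cost of conservative inference with possibility theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibility theory allows a posterior to be replaced by any possibility function lying above it, which suggests a safe route to inference in high dimension. The exact posterior satisfies a Bernstein-von Mises theorem, and one might hope that such upper bounds inherit its concentration. We determine how far this is true for algorithms that read $n$ observations once, keep $S$ bits, and must bound the posterior for every data sequence. The model is linear regression on the unit ball of $\mathbb R^d$, with $d$ large, standard Gaussian covariates, and a known noise density of finite variance whose logarithm has a bounded continuous second derivative. We prove that i) if the noise is not log-concave and $S\le cd^2$, the bound does not concentrate, however large $n$ is, ii) if the noise is log-concave, $n\ge d^5$ and $Cd\log n\le S\le cd^2$, the minimax radius of the bound is $(d^2/S)\sqrt{d/n}$ up to logarithmic factors, and iii) in both cases, for $n\ge d^5$, $O(d^2\log^2 n)$ bits give radius $O(\sqrt{d\log n/n})$.

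## 1 INTRODUCTION

Inference in high dimension usually requires discarding information, and the uncertainty that is reported should reflect this loss. Hieu et al. (2025) develop a form of Bayesian inference, based on possibility theory, in which this requirement is simple to express: a possibility function may be replaced by any larger one. They also give a Bernstein-von Mises (BvM) theorem for the exact posterior, and they propose large models in machine learning as the next application.

For such models, the exact posterior is too large to store. The useful extension of their theorem would therefore concern an upper bound that fits in memory. At first sight this looks easy in a well-conditioned regression problem, where a running average estimates the parameter with error of order $\sqrt{d/n}$.

We show that the extension fails in precisely this problem, and that the extent of the failure is decided by log-concavity. Section 2 recalls the required notions, Section 3 discusses earlier work, and Section 4 defines the algorithms under study, which must bound the posterior for every data sequence. Section 5 treats regression with Gaussian covariates and smooth noise, for large $d$. Our contributions are i) a proof that about $d^2$ bits are needed for any concentration at all when the noise is not log-concave, ii) a lower bound on the radius as a function of the memory when it is log-concave, and iii) constructions matching both results up to logarithmic factors. The last two assume $n\ge d^5$.

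## 2 OVERVIEW OF POSSIBILISTIC INFERENCE

**Possibility functions** Information about an unknown parameter $\theta^*\in\Theta$ is represented by a function $f:\Theta\to[0,1]$ with supremum $1$. The value $f(\theta)=1$ means that nothing speaks against $\theta$, and the set of these points plays the role of the expected value. The constant function $\mathbf 1$ represents ignorance.

**Posterior** Let $L_x$ be the negative log-likelihood of $x=(x_1,\dots,x_n)$. With the prior $\mathbf 1$, the posterior is
$$f(\theta\,|\,x)=\exp\Big(\min_\Theta L_x-L_x(\theta)\Big).$$
Any possibility function $g\ge f(\cdot\,|\,x)$ is a valid, less informative, description of the parameter.

**Radius** We measure the concentration of $g$ at level $\alpha\in(0,1]$ by
$$r_\alpha(g)=\sup\{|\theta-\theta^*|:g(\theta)\ge\alpha\}.$$
This quantity decreases with $\alpha$, so a lower bound on $r_1$ holds at every level. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

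## 3 RELATED WORK

**Conservative approximations** Kimchaiwong et al. (2024) use Gaussian upper bounds on possibility functions to design an ensemble Kalman filter. The same principle appears in set-membership estimation (Schweppe, 1968) and covariance intersection (Julier and Uhlmann, 1997). Frequent Directions (Ghashami et al., 2016) gives one-sided bounds on a Gram matrix using space that is optimal in the worst case. Our lower bounds place no restriction on the form of the approximation, and they hold on typical samples.

**Memory lower bounds** The closest result is due to Dagan et al. (2019), who show that fitting a stream of $d$ linear equations from a hard distribution takes $\Omega(d^2)$ bits. They suggest that well-conditioned problems may be easier. Building on Raz (2016), Sharan et al. (2019) show that subquadratic memory slows convergence in almost noiseless Gaussian regression, and OpenAI (2026) obtains a sharper bound in the noiseless case. Garg et al. (2026) treat the detection of planted structures. These works concern tasks that remain hard when errors are allowed under the data distribution. In our model, the streams are arbitrarily long, the design is well conditioned, and estimation takes only $O(d\log n)$ bits. We know of no earlier lower bound for conservative inference in this setting, nor of a separation by log-concavity.

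**Certification** Requiring correctness on all inputs and success on typical ones is the criterion used in refutation (Feige, 2002) and testable learning (Rubinfeld and Vasilyan, 2023). We borrow three standard ideas: product sets from communication complexity (Kushilevitz and Nisan, 1997), transport inequalities as a tool for impossibility results (Marton, 1986), and hiding a direction in a random matrix to defeat a certificate (Bandeira et al., 2020). Our constructions use growing epochs with gradients taken at a preliminary estimate, as in Frostig et al. (2015).

## 4 CONSERVATIVE SUMMARIES

**Definition 1.** A *summary with $S$ bits* consists of an initial state $s_0\in\{0,1\}^S$, Borel updates $s_t=T_t(s_{t-1},x_t)\in\{0,1\}^S$, and a possibility function $g$ determined by $s_n$. It is *conservative* if $g\ge f(\cdot\,|\,x)$ for every sequence $x$.

The updates see the current observation exactly, may depend on $n$ and on the model, and may take unlimited time.

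**Example 1.** A filter that stores a centre, a diagonal matrix and a factor of rank $k\ge1$, with $O(\log n)$ bits per entry, is a summary with $O(kd\log n)$ bits. So is a filter that stores $k$ weighted particles at this precision.

Our lower bounds rest on the following consequence of the definition:
$$\text{if } x' \text{ and } x \text{ lead to the same final state, every minimiser of } L_{x'} \text{ on }\Theta\text{ is within } r_1(g) \text{ of } \theta^*. \tag{1}$$

An upper bound can also be taken after each application of Bayes' rule. Because of the normalisation, the result need not bound the exact posterior, so we give this procedure its own definition.

**Definition 2.** A *recursive filter with $S$ bits* has states as in Definition 1, with $s_t$ determining a possibility function $g_t$. We require $g_0=\mathbf 1$ and, for every sequence, that $g_t$ lies above the posterior obtained from the prior $g_{t-1}$ and the observation $x_t$.

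## 5 MEMORY ANALYSIS

We work under the following assumptions:

- **A.1** $\Theta$ is the closed unit ball of $\mathbb R^d$, the prior is $\mathbf 1$, and $|\theta^*|\le1/2$.
- **A.2** The observations $x_t=(a_t,y_t)$ are i.i.d., with $y_t=a_t^\top\theta^*+\xi_t$, where $a_t\sim\mathrm N(0,I_d)$ and $\xi_t$ is independent of $a_t$ with known density $e^{-\rho}$.
- **A.3** The function $\rho:\mathbb R\to\mathbb R$ is twice continuously differentiable, $|\rho''|\le K$, and $\mathbb E\xi_t^2<\infty$.

We can therefore take $L_x(\theta)=\sum_t\rho(y_t-a_t^\top\theta)$. The maximum likelihood estimator is consistent by Wald's argument, so the model meets the assumptions stated for the BvM theorem of Hieu et al. (2025). Positive constants $c,C,d_0$ depend only on $\rho$ and may change between occurrences. Table 1 collects the results, and all proofs are in the supplementary material.

| Noise | Memory | Best radius, in the worst case over $\theta^*$ |
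|---|---|---|
| Not log-concave | $S\le cd^2$ | At least $c$ |
| Log-concave | $Cd\log n\le S\le cd^2$ | $(d^2/S)\sqrt{d/n}$, up to $O(\log^{3/2}n)$ |
| Either | $S\ge Cd^2\log^2n$ | At most $C\sqrt{d\log n/n}$ |

Table 1: Radius of conservative summaries for $d\ge d_0$ and $n\ge d^5$.

### 5.1 Noise that is not log-concave

**Theorem 1.** *Assume A.1-A.3 and that $\rho$ is not convex. Let $n\ge d\ge d_0$ and $S\le cd^2$. For every conservative summary with $S$ bits and every $\theta^*$,*
$$\mathbb P\big(r_1(g)\ge c\big)\ge0.9 .$$
*The same holds for summaries that read the sequence $M$ times, provided that $MS\le cd^2$.*

Thus some parameter at a fixed distance from the truth remains fully possible, whatever the sample size. This is not a matter of numerical precision, since $cd^2$ bits can specify a point of $\Theta$ with exponentially small error. The theorem applies to Student noise with any finite number of degrees of freedom above two, and it holds even if the summary is designed with knowledge of $\theta^*$.

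The proof also shows that recursive filters stop concentrating.

**Corollary 1.** *Under the assumptions of Theorem 1, there is $\alpha\in(0,1)$, depending only on $\rho$, such that every recursive filter with $S\le cd^2$ bits satisfies*
$$\frac1n\sum_{t=0}^{n-1}\mathbb E\big[r_\alpha(g_t)^2\big]\ge\frac cd .$$

### 5.2 Log-concave noise

**Theorem 2.** *Assume A.1-A.3 and that $\rho$ is convex. Let $d\ge d_0$, $n\ge d^5$ and $d\le S\le cd^2$. For every conservative summary with $S$ bits, there is $\theta^*$ such that*
$$\mathbb P\Big(r_1(g)\ge c\,\frac{d^2}{S}\sqrt{\frac dn}\Big)\ge0.9 .$$

This covers Gaussian noise, where the posterior is exactly Gaussian. In terms of radius, keeping a fraction $\eta$ of $d^2$ bits is no better than keeping a fraction of order $\eta^2$ of the observations.

### 5.3 Matching constructions

**Theorem 3.** *Assume A.1-A.3, and let $d\ge d_0$ and $n\ge d^5$.*

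*(i) If $\rho$ is convex and $k\in\{1,\dots,d\}$, there is a conservative summary with at most $Ckd\log n$ bits such that, for every $\theta^*$,*
$$\mathbb P\Big(r_{1/n}(g)\le C\,\frac dk\sqrt{\frac{d\log n}n}\Big)\ge0.9 .$$

*(ii) Without convexity, there is a conservative summary with at most $Cd^2\log^2n$ bits that satisfies the same bound with $k=d$.*

Taking $k$ of order $S/(d\log n)$ in (i) shows that Theorem 2 is sharp up to logarithms, and (ii) does the same for the memory threshold in Theorem 1. For $n=d^5$, the memory needed for a vanishing radius is therefore $O(d\log d)$ if the noise is log-concave, and lies between $cd^2$ and $Cd^2\log^2d$ otherwise. We make no claim about the running time in (ii).

## 6 CONCLUSION

The concentration given by the possibilistic BvM theorem does not pass to conservative summaries with $o(d^2)$ bits, even in regression with Gaussian covariates. The radius is inflated by a factor of about $d^2/S$ for log-concave noise, and it does not shrink at all for any other noise satisfying A.3.

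These costs come from requiring a bound for every data sequence. A bound that only needs to hold with high probability under the model can be centred at a running average. It remains open to close the logarithmic gaps and to find the sharp trade-off for recursive filters.

## References

Bandeira, A. S., Kunisky, D., and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.

Dagan, Y., Kur, G., and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, volume 1.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.

Frostig, R., Ge, R., Kakade, S. M., and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.

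Garg, S., Hastings, J., Pabbaraju, C., and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Ghashami, M., Liberty, E., Phillips, J. M., and Woodruff, D. P. (2016). Frequent Directions: simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45(5).

Hieu, N. M., Houssineau, J., Chada, N. K., and Delande, E. (2025). Decoupling epistemic and aleatoric uncertainties with possibility theory. *AISTATS*.

Julier, S. J. and Uhlmann, J. K. (1997). A non-divergent estimation algorithm in the presence of unknown correlations. *American Control Conference*.

Kimchaiwong, C., Houssineau, J., and Johansen, A. M. (2024). Redesigning the ensemble Kalman filter with a dedicated model of epistemic uncertainty. arXiv:2411.18864.

Kushilevitz, E. and Nisan, N. (1997). *Communication Complexity*. Cambridge University Press.

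Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3).

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.

Raz, R. (2016). Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*.

Rubinfeld, R. and Vasilyan, A. (2023). Testing distributional assumptions of learning algorithms. *STOC*.

Schweppe, F. C. (1968). Recursive state estimation: unknown but bounded errors and system inputs. *IEEE Transactions on Automatic Control*, 13(1).

Sharan, V., Sidford, A., and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.

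Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6(3).

# Supplementary Material

## A SEQUENCES WITH THE SAME SUMMARY

We may assume $d\ge32$ and, by adding unused bits, $S\ge d$. The suprema and infima over Borel sets taken below are universally measurable, which is enough for our purposes. If $A$ is the design matrix of $x$, with rows $a_t^\top$, then A.3 gives
$$|v^\top\nabla^2L_x(\theta)v|\le K|Av|^2\qquad\text{for all }\theta,v\in\mathbb R^d. \tag{2}$$

Let $\gamma$ denote the standard Gaussian measure. We use three published facts.

- **F.1** (Ledoux, 2001; Davidson and Szarek, 2001) A 1-Lipschitz function of a standard Gaussian vector has variance at most $1$, and exceeds its mean by $u>0$ with probability at most $e^{-u^2/2}$. A standard Gaussian $b\times d$ matrix $Z$ satisfies $\mathbb E\|Z\|\le\sqrt b+\sqrt d$ and, if $b\le d$, $\mathbb E\sigma_{\min}(Z)\ge\sqrt d-\sqrt b$. For $b\le d/16$, it follows that $\mathbb E\|Z\|^2\le2d$ and $\mathbb P(\sigma_{\min}(Z)\ge\sqrt d/2)\ge1/2$.
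- **F.2** (Talagrand, 1996) If $\gamma(R)>0$, there is a coupling of $\bar Z\sim\gamma$ and $Z'\sim\gamma(\cdot\,|\,R)$ with $\mathbb E\|\bar Z-Z'\|_F^2\le2\log(1/\gamma(R))$.
- **F.3** (Meckes, 2019, Chapter 5) A 1-Lipschitz function of a uniformly distributed orthonormal pair in $\mathbb R^d$ falls below its mean by $u>0$ with probability at most $e^{-c_0du^2}$, where $c_0>0$ is absolute.

**Lemma 1.** *Let a summary read $B$ consecutive intervals of observations, starting from a fixed state. Suppose that the $j$th interval is a Borel function of a matrix $Z_j$, where the $Z_j$ are independent and standard Gaussian, with at most $d/16$ rows and $d$ columns. Then the values of $(Z_1,\dots,Z_B)$ can be partitioned into product sets $R=R_1\times\dots\times R_B$, called cells, on which the states at the ends of the intervals are constant. With probability at least $1-2e^{-dB/2}$, the realised cell is good, meaning that*
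$$\gamma(R)\ge e^{-2SB}\qquad\text{and}\qquad\sum_j\|Z'_j\|^2\le10dB\quad\text{for all }Z'\in R .$$
*For $M$ passes over these intervals, the same holds with $MS$ in place of $S$.*

*Proof.* Label each input by the states at the ends of the intervals, in all passes, and by the integers $N_j=\lfloor\|Z_j\|^2/d\rfloor+1$. An input has a given label exactly when each $Z_j$ produces the prescribed transitions and the prescribed $N_j$. The inputs with a given label therefore form a product set.

The function $(\sum_j\|Z_j\|^2)^{1/2}$ is 1-Lipschitz with mean at most $\sqrt{2dB}$. By F.1, it is at most $3\sqrt{dB}$ except with probability $e^{-dB/2}$. In that case $\sum_jN_j\le10B$, which gives the norm bound on the whole cell. At most $2^{SB}\binom{10B}{B}\le2^{(S+5)B}$ labels satisfy this constraint. Those whose cells have measure below $e^{-2SB}$ have total probability at most $e^{-SB}\le e^{-dB/2}$. □

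The next lemma hides the same direction in all intervals without leaving the cell.

**Lemma 2.** *Let $R$ be a good cell. For each $j$, let a joint law be given for a standard Gaussian matrix $\bar Z_j$ of the same size as $Z_j$ and a tuple $V$ of unit vectors. Suppose that the law of $V$ does not depend on $j$, and that $\mathbb E[vv^\top|\,\bar Z_j]\preceq\lambda I$ for each $v$ in $V$. Then these laws can be realised with a common $V$, together with matrices $Z'_j\sim\gamma(\cdot\,|\,R_j)$, in such a way that*
$$\mathbb E\sum_j|(Z'_j-\bar Z_j)v|^2\le4\lambda SB\qquad\text{for each }v\text{ in }V.$$

*Proof.* Couple $\bar Z_j$ and $Z_j'$ by F.2. Draw $V$ given $\bar Z_j$, conditionally independently of $Z'_j$. Then
$$\mathbb E|(Z'_j-\bar Z_j)v|^2\le\lambda\,\mathbb E\|Z'_j-\bar Z_j\|_F^2\le2\lambda\log(1/\gamma(R_j)).$$
Since the law of $V$ is the same for all $j$, we can draw $V$ first and then draw the pairs $(\bar Z_j,Z'_j)$ from their conditional laws. Summing over $j$ gives the bound. □

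The matrices $Z_j'$ are dependent through $V$, but $Z'$ still belongs to $R$ because $R$ is a product.

## B PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* Since $\rho''$ is negative somewhere, there are an interval $J$ and constants $\tau\in(0,1]$ and $\delta>0$ such that $\pi\doteq\mathbb P(\xi_t\in J)>0$ and
$$\rho(u)-\tfrac12\big(\rho(u+\tau)+\rho(u-\tau)\big)\ge\delta\qquad\text{for }u\in J .$$
We have $|\rho'(u)|\le|\rho'(0)|+K|u|$. By the law of large numbers, with probability at least $0.95$, at least $\pi n/2$ of the $\xi_t$ lie in $J$ and $\sum_t(|\rho'(\xi_t)|+K)^2\le Cn$. Fix such a noise vector $\xi$.

Cut the stream into $B\le Cn/d$ intervals of length at most $d/16$, and let $Z_j$ be their design matrices. These determine the responses through $y=A\theta^*+\xi$. By Lemma 1, it suffices to prove that $r_1(g)\ge c$ on each good cell $R$.

Consider an interval of length $b$ and a standard Gaussian $b\times d$ matrix $\bar Z$, with pseudo-inverse $\bar Z^+$. With independent uniform signs $\epsilon_t$, define for $t$ in this interval
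$$z_t=\tau\epsilon_t\,\mathbf 1\{\xi_t\in J\}\,\mathbf 1\{\sigma_{\min}(\bar Z)\ge\sqrt d/2\}.$$
Then $|2\bar Z^+z|\le4\sqrt{b/d}\le1$. Let $h$ be uniform on the unit sphere of $\ker\bar Z$, independently of the signs, and set
$$v=2\bar Z^+z+\big(1-|2\bar Z^+z|^2\big)^{1/2}h .$$
This is a unit vector with $\bar Zv=2z$. Its law is invariant under rotations, so it is uniform for every interval.

Given $\bar Z$, the second moment matrix of $v$ is at most $(16/d)I$ on the row space and at most $I/(d-b)$ on the kernel. The cross terms vanish by the symmetry of $h$. Lemma 2 thus applies with $\lambda=16/d$.

Let $x'$ be the resulting sequence, with design $A'$ and responses $A'\theta^*+\xi$. Concatenating the intervals, we have $A'v/2=z+e$ with $\mathbb E|e|^2\le CnS/d^2$. Define
$$\Gamma=L_{x'}(\theta^*)-L_{x'}(\theta^*+v/2)=\sum_t\big[\rho(\xi_t)-\rho(\xi_t-z_t-e_t)\big].$$
Taylor's formula gives
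$$\rho(\xi_t-z_t-e_t)\le\rho(\xi_t-z_t)+(|\rho'(\xi_t)|+K)|e_t|+Ke_t^2/2 .$$
Using F.1 and the Cauchy-Schwarz inequality, we obtain
$$\mathbb E\Gamma\ge\frac{\delta\pi n}4-Cn\Big(\frac{\sqrt S}d+\frac S{d^2}\Big)\ge\frac{\delta\pi n}8 \tag{3}$$
when $S/d^2$ is small enough.

On the other hand, $\theta^*+v/2\in\Theta$, and a minimiser $\theta'$ of $L_{x'}$ satisfies $|\theta'-\theta^*|\le r_1(g)\le2$ by (1). Since $\|A'\|^2\le10dB\le Cn$,
$$\Gamma\le L_{x'}(\theta^*)-L_{x'}(\theta')\le C\sqrt n\,\|A'\|\,r_1(g)+\tfrac K2\|A'\|^2r_1(g)^2\le Cn\,r_1(g).$$
The function $g$ is constant across the cell, so (3) yields $r_1(g)\ge c$. For $M$ passes, replace $S$ by $MS$. □

*Proof of Corollary 1.* Define
$$\zeta_t=\rho(\xi_t)+\log\sup_{\theta\in\Theta}g_{t-1}(\theta)e^{-\rho(y_t-a_t^\top\theta)} .$$
This is integrable because $|\zeta_t|\le2|\rho'(\xi_t)||a_t|+2K|a_t|^2$. Iterating Definition 2 and using $g_n\le1$ gives, for every sequence,
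$$\sum_t\zeta_t\ge L_x(\theta^*)-\min_\Theta L_x\ge0 .$$
In particular, the sum is at least $\Gamma$ on the sequence $x'$ above.

Given $\xi$ and the cell, the contribution of the $j$th interval to this sum is a function of $Z_j$ alone. The conditional law of $Z_j$ is the law of $Z'_j$. Hence (3) shows that $\mathbb E[\sum_t\zeta_t\,|\,\xi,R]\ge\delta\pi n/8$ with probability at least $0.9$, and therefore $\sum_t\mathbb E\zeta_t\ge\delta\pi n/10$.

Next, $\rho\le\rho(u)+K/2$ on a unit interval on one side of any point $u$. As $e^{-\rho}$ integrates to one, it follows that
$$\rho\ge-K/2. \tag{4}$$
Put $r=r_\alpha(g_{t-1})$, which is independent of $(a_t,\xi_t)$. Splitting the supremum according to whether $g_{t-1}(\theta)<\alpha$ gives
$$\zeta_t\le\big(\rho(\xi_t)+K/2+\log\alpha\big)_++|\rho'(\xi_t)||a_t|r+K|a_t|^2r^2/2 .$$
Choose $\alpha$ so that the first term has mean at most $\delta\pi/20$. With $X=(d/n)\sum_{t<n}\mathbb E[r_\alpha(g_t)^2]$, we obtain $\delta\pi/20\le C(\sqrt X+X)$, so that $X\ge c$. □

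## C PROOF OF THEOREM 2

Since $\rho$ is convex and not affine, there are an interval $J$ and constants $\kappa>0$ and $\tau\in(0,1]$ such that
$$\pi\doteq\mathbb P(\xi_t\in J)>0\qquad\text{and}\qquad\rho''\ge\kappa\ \text{ within distance }\tau\text{ of }J. \tag{5}$$
Set $\eta=S/d^2$ and
$$m=\lceil\eta^2n\rceil,\quad\Delta=\varepsilon\sqrt{d/m},\quad b=\lceil C_1S/d\rceil,\quad B=\Big\lfloor\frac{\pi m}{2(b+1)}\Big\rfloor,\quad H=dB .$$
We choose $C_1\ge1$ large, then $\varepsilon\le\tau$ and the upper bound on $\eta$ small, and finally $d_0$ large. In particular $d^3\le m\le n/2$, $b\le d/16$ and $\Delta\le\tau/d$. Since $b+1\le3C_1\eta d$, we also have
$$m\le(12C_1\eta/\pi)H\qquad\text{and}\qquad\eta n\le(12C_1/\pi)H. \tag{6}$$

Let $(w,v)$ be a uniformly distributed orthonormal pair. We will take $\theta^*=\Delta w$ and prove the bound on average over $w$, which is enough.

**Step 1: modifying the first $m$ observations.** For now, generate $x_{1:m}$ with parameter $0$, independently of $(w,v)$, and let $A$ be its design. We claim that, except with probability $e^{-c_1d}$, there is a sequence $x'_{1:m}$ leading to the same state whose design $A'$ and whose difference $\Psi=L_{x'_{1:m}}-L_{x_{1:m}}$ satisfy
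$$\|A\|^2,\|A'\|^2\le11H,\qquad\nabla\Psi(0)=0,\qquad v^\top\nabla\Psi(\Delta w)\ge\kappa H\Delta/128. \tag{7}$$
Here $c_1>0$ does not depend on $\varepsilon$.

Under parameter $0$, the responses are independent of $A$. Except with probability $2e^{-cm}$, at least $\pi m/2$ of them lie in $J$ and $\|A\|^2\le9m$. Fix such responses, and form $B$ successive groups of $b+1$ indices with $y_t\in J$. Cut the stream into $B$ intervals containing one group each.

For each group, choose an $m\times b$ matrix $U_j$ whose columns are orthonormal, supported on that group, and orthogonal to $(\rho'(y_t))_{t\le m}$. Write
$$A=A^0+\sum_jU_jZ_j,\qquad Z_j=U_j^\top A .$$
The $Z_j$ are independent standard Gaussian matrices, independent of $A^0$, and $\|A^0\|\le\|A\|$. Fix $A^0$ with $\|A^0\|^2\le9m$, and fix a good cell $R$ from Lemma 1.

Each $Z'\in R$ defines a sequence with the same responses and with design $A'=A^0+\sum_jU_jZ'_j$. By the choice of $U_j$, the gradient of its negative log-likelihood at $0$ does not depend on $Z'$. By orthogonality and (6), $\|A'\|^2\le9m+10H\le11H$. It remains to obtain the last inequality in (7).

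For $\phi,\psi\in\mathbb R^m$, define
$$Q(\phi,\psi)=\frac1\Delta\sum_{t\le m}\big(\rho'(y_t)-\rho'(y_t-\Delta\phi_t)\big)\psi_t .$$
Then $v^\top\nabla\Psi(\Delta w)=\Delta\,[Q(A'w,A'v)-Q(Aw,Av)]$, and
$$|Q(\phi,\psi)-Q(\bar\phi,\bar\psi)|\le K\big(|\phi-\bar\phi||\psi|+|\bar\phi||\psi-\bar\psi|\big). \tag{8}$$
Hence $\Phi(w,v)=\sup_{Z'\in R}Q(A'w,A'v)$ is $22KH$-Lipschitz on orthonormal pairs.

We bound its mean with Lemma 2. Given $\bar Z_j$, draw independent uniform unit vectors $h_1$ in its row space and $h_2$ in its kernel, and put
$$w=(h_1+h_2)/\sqrt2,\qquad v=(h_1-h_2)/\sqrt2 .$$
This is a uniformly distributed orthonormal pair, and we can take $\lambda=1/b$. Let $z_{(j)}=U_j\bar Z_jw=U_j\bar Z_jv$ and $z=\sum_jz_{(j)}$. By F.1, $\mathbb E|z|^2\le H$, and $|z_{(j)}|^2\ge d/8$ with probability at least $1/2$.

By convexity, (5) and $\tau/\Delta\ge\sqrt d$, the $t$th term of $Q(z,z)$ is at least $\kappa|z_t|\min(|z_t|,\sqrt d)$. The $j$th group therefore contributes at least $\kappa\min(|z_{(j)}|^2,d)$, and
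$$\mathbb EQ(z,z)\ge\kappa H/16 .$$
Lemma 2 and (6) give
$$\mathbb E|A'w-z|^2\le9m+4SB/b\le\big(108C_1\eta/\pi+4/C_1\big)H,$$
and the same bound holds for $A'v-z$. For $C_1$ large and then $\eta$ small, (8) yields $\mathbb E\Phi\ge\kappa H/32$.

By F.3, $\Phi>\kappa H/64$ except with probability $e^{-cd}$. Finally, $|Q(Aw,Av)|\le9Km\le\kappa H/128$ by (6). Adding the exceptional probabilities proves the claim.

**Step 2: changing the parameter.** Now generate the data with $\theta^*=\Delta w$. Let $P$ be the law of $(w,v,x_{1:m})$, and let $P_0$ be its law in Step 1. Since $a_1$ is centred and independent of $\xi_1$,
$$\mathrm{KL}(P\,\|\,P_0)=m\,\mathbb E\big[\rho(\xi_1+a_1^\top\theta^*)-\rho(\xi_1)\big]\le mK\Delta^2/2=K\varepsilon^2d/2 .$$
Any event $E$ satisfies $P(E)\log(1/P_0(E))\le\mathrm{KL}(P\,\|\,P_0)+\log2$. For $\varepsilon$ small and $d$ large, a modification satisfying (7) thus exists with $P$-probability at least $0.95$.

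**Step 3: modifying the other observations.** Given $w$ and all the data, $v$ is uniform on the unit sphere of $w^\perp$. Fix $w$, $x_{1:m}$, and the values $\xi_t$ and $a_t^\top w$ for $t>m$. Cut the remaining stream into $\tilde B\le Cn/d$ intervals of length at most $d/16$, and apply Lemma 1 to the components of their designs in $w^\perp$.

On a good cell, apply Lemma 2 with $v$ uniform on the unit sphere of $\ker\bar Z_j\subseteq w^\perp$, so that $\lambda=2/d$ is admissible. The infimum of $|A''v|^2$ over designs $A''$ in the cell then has mean, over $v$, at most $8S\tilde B/d\le C\eta n$.

By Markov's inequality and (6), the following holds with probability at least $0.95$. The last $n-m$ observations can be replaced by a sequence $x''$ that leads from $s_m$ to the same final state and satisfies $|A''v|^2\le CH$.

**Step 4: comparing two minimisers.** With probability at least $0.9$, both modifications exist. The sequences $(x_{1:m},x'')$ and $(x'_{1:m},x'')$ then give the same output $g$ as the data. Write $L_0$ and $L_1=L_0+\Psi$ for their negative log-likelihoods, with minimisers $\theta_0$ and $\theta_1$. By (1), both minimisers are within $r\doteq r_1(g)$ of $\Delta w$.

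Suppose that $r\le c_2\Delta$ for a small $c_2\le1$, since otherwise we are done. Then $|\theta_0|,|\theta_1|\le2\Delta<1/2$, so $\nabla L_0(\theta_0)=0$. By (2) and (7), $\|\nabla^2\Psi\|\le22KH$, and hence
$$v^\top\nabla L_1(\theta_0)=v^\top\nabla\Psi(\theta_0)\ge\kappa H\Delta/256 .$$

The second derivative of $L_1$ along $v$ is at most $K(|A'v|^2+|A''v|^2)\le CH$. Moving from $\theta_0$ along $-v$ by a small constant multiple of $\Delta$ therefore stays in $\Theta$ and shows that $L_1(\theta_1)\le L_1(\theta_0)-cH\Delta^2$. Since $L_0(\theta_1)\ge L_0(\theta_0)$, we get
$$cH\Delta^2\le\Psi(\theta_0)-\Psi(\theta_1)\le44KH\Delta\,|\theta_0-\theta_1|\le88KH\Delta\,r,$$
where the middle inequality uses $\nabla\Psi(0)=0$. Thus $r\ge c\Delta\ge c\,\eta^{-1}\sqrt{d/n}$. □

## D PROOF OF THEOREM 3

Both summaries compute a point $p\in\Theta$ and run a series of tests. If a test fails, they output $\mathbf 1$. If all tests pass, we will show, for any sequence, that $L=L_x$ satisfies
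$$L(\theta)-L(p)\ge d\log n\quad\text{for all }\theta\in\Theta\text{ with }|\theta-p|\ge r\doteq C_3\frac dk\sqrt{\frac{d\log n}n}. \tag{9}$$
They then output the function equal to $1$ within distance $r$ of $p$ and to $n^{-d}$ elsewhere. This is conservative by (9). It remains to check that, with probability at least $0.9$, the tests pass and $|p-\theta^*|\le C\sqrt{d/n}$. In part (ii), we take $k=d$.

### D.1 COMMON CONSTRUCTION

The first test is that $|y_t|\le n$ and $|a_t|\le R_0\doteq2\sqrt d+2\sqrt{\log n}$ for all $t$. It fails with probability at most $C/n$.

As long as it passes, all the registers described below are bounded by a power of $n$, and each is updated at most $n$ times. Rounding them to $O(\log n)$ bits therefore changes each tested quantity by at most $n^{-2}$. The summary requires every inequality with this margin, so passing a test implies the exact inequality. The probability estimates below leave room for the margin.

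Fix $\beta\in(0,1/2]$, with $\beta=1/2$ in part (i). Choose times $0=t_0<t_1<\dots<t_\ell=\lfloor\beta n\rfloor<t_{\ell+1}=n$ with $d\le t_1<2d$ and $t_j=\lfloor t_{j+1}/2\rfloor$ for $1\le j<\ell$. Epoch $j$ is $(t_j,t_{j+1}]$. It has length $n_j\ge d$, design $A_j$ and negative log-likelihood $L_j$.

Set $p_0=0$. For $j\ge1$, let $p_j\in\Theta$ be a grid point within $1/n$ of the projection of $t_j^{-1}\sum_{t\le t_j}y_ta_t$ onto $\Theta$. Since $\mathbb E[y_ta_t]=\theta^*$ and $\mathbb E|y_ta_t|^2\le Cd$,
$$\mathbb E|p_j-\theta^*|^2\le Cd/n_j .$$
Put $p=p_\ell$, $G=\sum_{j\le\ell}\nabla L_j(p_j)$ and $D_j(\theta)=L_j(\theta)-L_j(p_j)-\nabla L_j(p_j)^\top(\theta-p_j)$. Then
$$L(p+h)-L(p)=G^\top h+D_\ell(p+h)+\sum_{j<\ell}\big(D_j(p+h)-D_j(p)\big). \tag{10}$$

For $j<\ell$, read $A_j$ in batches of $k$ rows, the last possibly shorter, and let $u_j\ge\|A_j\|^2$ be the sum of their squared operator norms. By (2),
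$$\sum_{j<\ell}|D_j(\theta)|\le U(\theta)\doteq\frac K2\sum_{j<\ell}u_j|\theta-p_j|^2 .$$
The function $U$ is determined by $d+2$ running sums, one of which is $u=\sum_ju_j$. So far, $O(kd)$ registers suffice.

By F.1, $\mathbb Eu_j\le10dn_j/k$. As $u_j$ is independent of $p_j$, we have $\mathbb EU(\theta^*)\le C(d^2/k)\log n$. Moreover, $U(p)\le2U(\theta^*)+Ku|p-\theta^*|^2$. For the gradients,
$$\mathbb E|\nabla L_j(p_j)|\le\mathbb E|\nabla L_j(\theta^*)|+K\,\mathbb E\|A_j\|^2\,\mathbb E|p_j-\theta^*|\le C\sqrt{n_jd},$$
and these bounds sum to at most $C\sqrt{nd}$.

The summary tests
$$|G|\le C_2\sqrt{nd},\qquad U(p)\le C_2(d^2/k)\log n,\qquad u\le1000\beta nd/k. \tag{11}$$
For $C_2$ large, Markov's inequality shows that, with probability at least $0.95$, these hold with their right-hand sides halved and $|p-\theta^*|^2\le C_2d/n$. In the remaining probability estimates, we condition on such a value of $p$.

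### D.2 LOG-CONCAVE NOISE

Take $J,\pi,\kappa,\tau$ as in (5). Split the coordinates into $q=\lceil d/k\rceil$ groups of size at most $k$, with coordinate projections $P_1,\dots,P_q$. In the last epoch, take $q$ successive phases of length $N=\lfloor n_\ell/q\rfloor\ge nk/(8d)$. Define
$$W_i=\sum_{t\text{ in phase }i}\mathbf 1\{y_t-a_t^\top p\in J\}\,a_ta_t^\top .$$
During phase $i$, the summary stores only $W_iP_i$, using at most $kd$ registers. It then tests
$$\|W_iP_i-\pi NP_i\|\le\frac{\pi N}{6\sqrt q} \tag{12}$$
and clears these registers.

**Validity** Let $h_i=P_ih$. Since $W_i\succeq0$, (12) implies
$$h^\top W_ih\ge2h^\top W_ih_i-h_i^\top W_ih_i\ge\pi N\Big(|h_i|^2-\frac{|h||h_i|}{2\sqrt q}\Big).$$
As $\sum_i|h_i|\le\sqrt q\,|h|$, we get $\sum_ih^\top W_ih\ge\pi N|h|^2/2$.

By convexity, every observation contributes a non-negative term to its $D_j$. If $|h|\le\tau/R_0$, each observation counted in some $W_i$ contributes at least $\kappa(a_t^\top h)^2/2$ to $D_\ell(p+h)$. Thus $D_\ell(p+h)\ge c(kn/d)|h|^2$ for such $h$.

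This range includes $|h|=r$, because $rR_0\le Cd^2n^{-1/2}\log n\le\tau$ for $n\ge d^5$ and $d$ large. For $|h|=r$, (10) and (11) give
$$L(p+h)-L(p)\ge(cC_3^2-C_2C_3-C_2)(d^2/k)\log n\ge d\log n$$
when $C_3$ is large. Since $L$ is convex on $\mathbb R^d$, this extends to $|h|\ge r$, which proves (9).

**Probability of passing** The noise density is bounded by (4). Given $a_t$ and $p$, the indicator in $W_i$ therefore has mean within $C|a_t^\top(p-\theta^*)|$ of $\pi$. Hence
$$\|\mathbb EW_i-\pi NI\|\le CN|p-\theta^*|\le\pi N/(24\sqrt q)$$
for large $d$. Also,
$$\mathbb E\|(W_i-\mathbb EW_i)P_i\|_F^2\le N\,\mathbb E\big[|a_t|^2|P_ia_t|^2\big]\le3Ndk .$$
By Chebyshev's inequality and a union bound, all $q$ inequalities (12) hold with their right-hand sides halved, except with probability $Cq^2dk/N\le Cd^4/n\le C/d$. This proves (i). □

### D.3 GENERAL NOISE

Let $F(\theta)=\mathbb E[\rho(y_t-a_t^\top\theta)-\rho(\xi_t)]$. The noise density is positive and continuous, so Pinsker's inequality gives, for every real $z$,
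$$\mathbb E[\rho(\xi_t-z)-\rho(\xi_t)]\ge2\big(\mathbb P(\xi_t\le0)-\mathbb P(\xi_t\le-z)\big)^2\ge c\min(z^2,1).$$
Averaging over $z=a_t^\top(\theta-\theta^*)$ shows that $F(\theta)\ge8\mu|\theta-\theta^*|^2$ for $|\theta|\le3$, where $\mu>0$ depends only on $\rho$. Moreover, $F(\theta^*)=0$, $\nabla F(\theta^*)=0$ and $\|\nabla^2F\|\le K$. For $|h|\le2$, it follows that
$$F(p+h)-F(p)-\nabla F(p)^\top h\ge2\mu|h|^2-C|p-\theta^*|^2. \tag{13}$$

Choose $\beta$ with $1000K\beta\le\mu/4$. Split the last epoch into batches whose sizes $b$ lie between $b_0=\lceil C_4d\log n\rceil$ and $2b_0$. The summary stores each batch in turn, using $O(d^2\log^2n)$ bits. Writing $D(h)$ for the contribution of the batch to $D_\ell(p+h)$, it tests
$$D(h)\ge b\big(\mu|h|^2-C_5d/n\big)\qquad\text{for all }|h|\le2. \tag{14}$$

**Validity** Summing (14) gives $D_\ell(p+h)\ge\mu n|h|^2/2-C_5d$. The last sum in (10) is at least $-U(p+h)-U(p)\ge-3U(p)-Ku|h|^2$. With (11) and $k=d$, we obtain
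$$L(p+h)-L(p)\ge\mu n|h|^2/4-C_2\sqrt{nd}\,|h|-Cd\log n\qquad\text{for }|h|\le2 .$$
This implies (9) for $C_3$ large.

**Probability of passing** Given $p$, the summands of $D(h)$ are independent and bounded in absolute value by $K(a_t^\top h)^2/2$. Their mean is the left-hand side of (13). Bernstein's inequality for sub-exponential variables gives
$$\mathbb P\big(D(h)<\mathbb ED(h)-\mu b|h|^2\big)\le2e^{-cb}.$$
Apply this to every batch and to every point of an $n^{-3}$-net of $\{|h|\le2\}$ with at most $(5n^3)^d$ points. For $C_4$ large, the total failure probability is at most $1/n$.

When the first test passes, $D$ is $2KbR_0^2$-Lipschitz on this ball. Passing from the net to the whole ball therefore costs at most $Cb/n^2$. By (13), inequality (14) holds with $C_5/2$ in place of $C_5$ once $C_5$ is large. This proves (ii). □

## E INTUITIONS FOR MAIN RESULTS

These remarks are informal and are not used in the proofs.

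**Theorem 1** A block of $d/16$ observations imposes few constraints on a vector in $\mathbb R^d$, so there are many directions that move its residuals by $\pm\tau$. In a real sample, these directions differ from block to block. A summary with $o(d^2)$ bits cannot exclude that they all coincide. Random signs are needed because a summary can store the gradient and detect a systematic shift. A symmetric perturbation cannot lower a convex loss on average, whereas it does so wherever $\rho''<0$. This is the origin of the dichotomy.

**Theorem 2** With $S=\eta d^2$, the curvature along a hidden direction can be multiplied by $\eta$ or by $1/\eta$ without changing the summary. The first $\eta^2n$ observations, with their curvature inflated, then weigh as much as all the others with their curvature deflated. While these early observations are being read, the parameter is only known to within $\sqrt{d/(\eta^2n)}$, and that uncertainty remains in the final bound.
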